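# Nominal Stability and Near-Optimality of the Real-Time Iteration Scheme on Long Horizons for a Class of Systems with Uncontrollable Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

The real-time iteration scheme for nonlinear model predictive control takes one full Newton type step per sampling instant and then shifts the result. Its known stability proofs need an optimization problem that is regular at the steady state. With a zero terminal constraint, this forces the linearized system to be controllable. We prove stability of the same scheme, without inequality constraints, for a class of smooth systems that need not have this property. We assume a weighted Taylor expansion with a controllable leading block, a spectral condition on the other modes, a local bound on the steering cost, and controllable linearizations along nonzero optimal trajectories. With a Gauss-Newton type Hessian, a long horizon and an initial guess of sufficient relative accuracy, the state then converges exponentially from every nonzero point of a prescribed level set of the value function. The relative loss of optimality is at most quadratic in the error of the guess, plus a term exponentially small in the horizon. The class contains sampled strongly bracket generating driftless systems, such as the unicycle, with quadratic stage costs weighted by $\beta^i$ for any $\beta>1$. It also contains all smooth systems with controllable linearization, for which $\beta=1$ is allowed.

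## 1 Introduction

Nonlinear model predictive control (NMPC) computes feedback by solving an optimal control problem at every sampling instant. The real-time iteration scheme replaces this solution by a single Newton type step, so plant and optimizer have to be analyzed together.

Diehl, Findeisen, Allgöwer, Bock and Schlöder [DFA+05, Theorem 6.3] proved exponential convergence of these combined dynamics under five assumptions. They include uniqueness of optimal solutions, several contraction conditions, and smallness of the terminal multiplier, which is argued but not proved to hold on long horizons. The initial state must also keep a distance from the boundary of a level set of the value function.

These assumptions make the Karush-Kuhn-Tucker (KKT) matrix invertible at the steady state, so the linearization there has to be controllable. Nonholonomic vehicles are excluded, and so is the example of [MHER95], which is cited in [DFA+05, Section 6.3] among the cases needing further precautions. For such systems a convergent closed loop drives the KKT matrix towards singularity.

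We show that the full step scheme can nevertheless be stable and nearly optimal. The predicted trajectory becomes small together with the state, but measured on its own scale it stays away from the singularity.

### 1.1 Discrete Time NMPC with Weighted Stage Costs

We consider
$$x^{k+1}=f(x^k,u^k),\qquad x^k\in\mathbb R^{n_x},\quad u^k\in\mathbb R^{n_u},\tag{1}$$
with stage cost $L$, and write $z$ for a state-control pair. Throughout, $f$ and $L$ are $C^\infty$, $f(0)=0$, $L(0)=0$, and $L(z)\ge m|z|^2$ for some $m>0$. We fix $\beta\ge1$.

**Definition 1.1 ($P_N(x)$).** Minimize $\sum_{i=0}^N\beta^iL(z_i)$ over $z_i=(s_i,q_i)$, subject to $s_0=x$ and $s_{i+1}=f(z_i)$ for $0\le i\le N$, where $s_{N+1}:=0$.

For $\beta=1$ this is the problem of [DFA+05]. Its optimal value $V_N(x)$ is attained when finite and is nonincreasing in $N$. The limit $V_\infty(x)$ is the infimal cost of steering $x$ to the origin in finite time.

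### 1.2 Weights and the Limit System

**Assumption 1.** In suitable linear coordinates, $x=(\xi,y)$ with $\xi\in\mathbb R^p$, $p\ge1$, and $y=(y^{(2)},\dots,y^{(r)})$, where blocks may be empty. Give weight $1$ to $\xi$ and $u$, and weight $j$ to $y^{(j)}$.

(a) The Taylor series at $0$ of each component of $f$ of weight $j$ contains only monomials of weighted degree at least $j$.

(b) The derivative $(A,B)$ at $0$ of the $\xi$-component of $f$ with respect to $(\xi,u)$ is a controllable pair.

If the linearization of (1) is controllable, this holds with $p=n_x$. We call that the *controllable case*.

Let $D_\varepsilon$ multiply each coordinate of weight $j$ by $\varepsilon^j$, and put
$$\langle x\rangle=\max\{|\xi|,|y^{(2)}|^{1/2},\dots,|y^{(r)}|^{1/r}\},\qquad \langle(x,u)\rangle=\max\{\langle x\rangle,|u|\}.$$
By Taylor's formula,
$$f_\varepsilon(x,u)=D_\varepsilon^{-1}f(D_\varepsilon x,\varepsilon u),\qquad L_\varepsilon(x,u)=\varepsilon^{-2}L(D_\varepsilon x,\varepsilon u)$$
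extend to $\varepsilon=0$, smoothly in $(\varepsilon,x,u)$. The limits have the form
$$f_0(z)=(A\xi+Bu,\;Ey+G(z)),\qquad L_0(z)=\tfrac12(\xi^TQ\xi+2\xi^TMu+u^TRu).\tag{2}$$
Here $L_0$ is positive definite in $(\xi,u)$ and $E=\operatorname{diag}(E_j)$. The block $G^{(j)}$ is a weighted homogeneous polynomial of degree $j$ in the variables of weight less than $j$. We denote by $a_j$ the smallest modulus of an eigenvalue of $E_j$.

**Definition 1.2.** An infinite trajectory of $f_\varepsilon$ is *normal* if for every $k$ there is a $T>k$ such that the linearization along it can steer $0$ at time $k$ to any state at time $T$.

In the controllable case every trajectory tending to zero is normal. If $p<n_x$, a trajectory that is eventually zero is not normal.

### 1.3 Organisation of the Paper

Section 2 describes the scheme and its scaled form. Section 3 gives horizon independent estimates for the KKT system, and Section 4 studies optimal solutions on long horizons. Section 5 proves contractivity near the origin. Section 6 contains the main result, Theorem 6.4, and examples. Section 7 concludes.

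## 2 Real-Time Iteration Scheme

### 2.1 Newton Type Step and Shift

The Lagrangian of $P_N(x)$ is
$$\mathcal L_x(w)=\lambda_0^T(x-s_0)+\sum_{i=0}^N\beta^i\big[L(z_i)+\beta\lambda_{i+1}^T(f(z_i)-s_{i+1})\big].$$
We regard $w$ as a sequence of stages $w_i=(\lambda_i,s_i,q_i)$, with $w_{N+1}=(\lambda_{N+1},0,0)$ and $w_i=0$ for $i>N+1$. We split $s_i=(\xi_i,y_i)$ and, correspondingly, $\lambda_i=(\nu_i,\mu_i)$. The shift is $(Sw)_i=w_{i+1}$.

Let $J(w)$ be the matrix $\nabla^2_w\mathcal L_x(w)$ with its $(z_i,z_i)$-blocks replaced by
$$\beta^i\big[H(z_i)+\tau\beta\nabla^2(\lambda_{i+1}^Tf)(z_i)\big].$$
Here $\tau\in[0,1]$, and $H$ is continuous and symmetric with $H(0)=\nabla^2L(0)$. Newton's method has $H=\nabla^2L$ and $\tau=1$. The method is of *Gauss-Newton type* if $\tau=0$ and $H(z)$ is positive definite for all $z$.

The real-time iteration is
$$w'=w^k-J(w^k)^{-1}\nabla_w\mathcal L_{x^k}(w^k),\qquad u^k=q_0',\qquad x^{k+1}=f(x^k,u^k),\qquad w^{k+1}=Sw'.\tag{3}$$
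The linear constraint $s_0'=x^k$ holds after each step.

### 2.2 Scaled System-Optimizer Dynamics

Fix $0<\theta<\beta^{-1/2}$, and let $\chi=\beta\theta^2<1$. Put $\Lambda_\sigma(\lambda,s,q)=(\sigma^2D_\sigma^{-1}\lambda,D_\sigma s,\sigma q)$. At scale $\varepsilon>0$ we represent $(x,w)$ by the *scaled state* $(\varepsilon,\hat x,\hat w)$, where
$$\hat x=D_\varepsilon^{-1}x,\qquad \hat w_i=\Lambda_{\varepsilon\theta^i}^{-1}w_i.$$
We use the norms $\|\hat w\|=\sup_i|\hat w_i|$ and $\|w\|_\varepsilon=\|\hat w\|$. **Hats are omitted whenever we work with triples $(\varepsilon,x,w)$.**

With $g_i=D_\theta^{-1}f_{\varepsilon\theta^i}$, the Lagrangian equals $\varepsilon^2\ell$, where
$$\ell(\varepsilon,x,w)=\lambda_0^T(x-s_0)+\sum_{i=0}^N\chi^i\big[L_{\varepsilon\theta^i}(z_i)+\chi\lambda_{i+1}^T(g_i(z_i)-s_{i+1})\big].$$
The derivatives $\chi^{-i}\nabla_{w_i}\ell$ form the scaled KKT map $F_N(\varepsilon,x,w)$, with block rows
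$$x-s_0,\qquad \nabla L_{\varepsilon\theta^i}(z_i)+\chi g_i'(z_i)^T\lambda_{i+1}-(\lambda_i,0),\qquad g_i(z_i)-s_{i+1}\qquad(0\le i\le N).\tag{4}$$
The *residual* $e=e(\varepsilon,x,w)$ is the supremum of their norms.

The same scaling of rows and columns turns $J$ into a matrix $J_N(\varepsilon,w)$. In it, $H$ becomes $H_{\varepsilon\theta^i}$, where
$$H_\varepsilon(s,q)=\Pi_\varepsilon H(D_\varepsilon s,\varepsilon q)\Pi_\varepsilon,\qquad \Pi_\varepsilon=\operatorname{diag}(\varepsilon^{-1}D_\varepsilon,I).$$
This extends continuously to $H_0=\nabla^2L_0$. Thus $F_N$ and $J_N$ are also defined for $\varepsilon=0$, and for $N=\infty$ on bounded sequences.

Each block row involves at most two stages. On bounded sets, and uniformly in $N$, the map $F_N$ is therefore Lipschitz, while $\partial_wF_N$ and $J_N$ are bounded and uniformly continuous. Since $\sum\chi^i<\infty$, we also have there
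$$|\ell(\varepsilon,x,w+v)-\ell(\varepsilon,x,w)|\le c\,(e+\|v\|)\,\|v\|.\tag{5}$$
Constants $c$, and those implied by $O(\cdot)$, may change from line to line and never depend on $N$.

In scaled variables, (3) is the map
$$\Phi(\varepsilon,x,w)=(\theta\varepsilon,\;g_0(z_0'),\;Sw'),\qquad w'=w-J_N^{-1}F_N.$$
The shift reproduces old rows of (4), and the only new nonzero entry is $-\lambda'_{N+1}$, as observed in [DFA+05, Lemma 5.1]. Hence
$$e(\Phi(\varepsilon,x,w))\le e(\varepsilon,x,w')+|\lambda_{N+1}'|.\tag{6}$$
Since $s_0'=x$, we also have
$$\ell(\varepsilon,x,w')=L_\varepsilon(z_0')+\chi\,\ell(\Phi(\varepsilon,x,w)).\tag{7}$$

Finally, for $0<\sigma\le1$ define the *change of scale*
$$Z_\sigma(\varepsilon,x,w)=\big(\sigma\varepsilon,\;D_\sigma^{-1}x,\;(\Lambda_\sigma^{-1}w_i)_i\big).$$
For $\varepsilon>0$ it only changes the representation of a system-optimizer state. It enlarges $\|w\|$ and $e$ by at most the factor $\sigma^{-r}$, and it multiplies $\mu_i^{(j)}$ by $\sigma^{j-2}\le1$. The scalings serve the analysis only. The algorithm is (3).

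### 2.3 Connection to Existing Approaches

Later stability results admit inequality constraints. Liao-McPherson, Nicotra and Kolmanovsky [LNK20] assume strong regularity and sufficiently many iterations per sample. Zanelli, Tran-Dinh and Diehl [ZTD21] assume a Lipschitz solution map, a contractive optimizer and fast sampling. Na and Anitescu [NA23] use one Newton step per shift by sufficiently many stages, under uniform second order and controllability conditions. Their use of exponential decay along the horizon is the closest precedent for Section 3. In the setting of our main theorem with $p<n_x$, strong regularity, Lipschitz dependence and uniform controllability all fail at the origin.

Suboptimal NMPC [SMR99] needs no such regularity, but it requires feasible iterates and an enforced cost decrease. Lizarralde, Wen and Hsu [LWH99] apply one Newton step per sample to the terminal error, under a rank assumption.

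Homogeneous approximations have been used for exactly solved NMPC without a stabilizable linearization [CGW20, KKB+26]. Exponential stability in a homogeneous norm is studied in [MM97]. Exponential weights go back to [AM69], and increasing weights in NMPC appear in [Ala17].

## 3 Horizon Independent Estimates for Newton Type Optimization

### 3.1 The Linear-Quadratic Trajectories

Let $P$ be the stabilizing solution of the Riccati equation
$$\bar R=R+\beta B^TPB,\quad K=-\bar R^{-1}(M^T+\beta B^TPA),\quad A_c=A+BK,\quad P=Q+MK+\beta A^TPA_c.$$
The spectral radius $\rho$ of $A_c$ is less than $\beta^{-1/2}$.

Call $\theta\in(\rho,\beta^{-1/2})$ *admissible* if $\beta a_j>\theta^{j-2}$ for every nonempty block. Then $a_j>\theta^j$. Successively in $j$, the convergent series
$$Y^{(j)}(\xi)=-\sum_{i\ge0}E_j^{-i-1}G^{(j)}\big(A_c^i\xi,\,Y(A_c^i\xi),\,KA_c^i\xi\big)$$
define homogeneous polynomials of degree $j$. The sequence $(A_c^i\xi,Y(A_c^i\xi),KA_c^i\xi)$ is a trajectory of $f_0$, which we call the *LQ trajectory* from $\xi$.

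**Assumption 2** (void if $p=n_x$).

(a) $\beta a_j>\rho^{j-2}$ for every nonempty block, with $\rho^0=1$.

(b) There is a closed cone $\mathcal C\ne\{0\}$ in $\mathbb R^p$ such that, for all $\xi\in\mathcal C\setminus\{0\}$, the LQ trajectory is normal and $A_c\xi\in\operatorname{int}\mathcal C\setminus\{0\}$.

By (a), admissible $\theta$ exist. In Sections 3, 5 and 6.1 we suppose Assumptions 1 and 2 and fix such a $\theta$. Let $\bar A=A_c/\theta$, and choose a norm with $|\bar A|_\circ<1$. In scaled variables the LQ trajectory and its multipliers are
$$W_i(\xi)=W_0(\bar A^i\xi),\qquad W_0(\xi)=\big((P\xi,0),\,(\xi,Y(\xi)),\,K\xi\big).$$
They satisfy $F_\infty(0,(\xi,Y(\xi)),W(\xi))=0$ and $\Lambda_\sigma^{-1}W_i(\xi)=W_i(\xi/\sigma)$.

**Lemma 3.1 (Shape of Approximate Solutions).** There is a $\gamma\in(0,1)$ with the following property. For every $C_0$ there are a constant $c$ and a norm $|\mu|_*=\max_j|\mu^{(j)}|_j$ such that, if $p\le N\le\infty$, $0\le\varepsilon\le C_0$ and $\|w\|\le C_0$, then for all $i\ge0$
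$$|\mu_1|_*\le\gamma|\mu_0|_*+c(\varepsilon+e),\tag{8}$$
$$|w_i-W_i(\xi_0)|\le c\,h_i,\qquad h_i:=\gamma^i(|\mu_0|+\varepsilon)+\gamma^N+e,\tag{9}$$
$$|w_i|\le c(\gamma^i+e).\tag{10}$$

**Proof.** Choose $\gamma_0<1$ larger than all $\theta^{j-2}/(\beta a_j)$, and $\gamma<1$ larger than $\gamma_0$, $\theta$ and $|\bar A|_\circ$. Replacing $f_{\varepsilon\theta^i},L_{\varepsilon\theta^i}$ by $f_0,L_0$ changes the rows (4) by $O(\varepsilon\theta^i)$. Note also that $|W_i(\xi_0)|\le c\gamma^i$.

*Step 1: The multipliers $\mu$.* By (2) and (4),
$$\mu_i=(E+\partial_yG(z_i))^T\operatorname{diag}(\beta\theta^{2-j}I)\,\mu_{i+1}+O(\varepsilon\theta^i+e).\tag{11}$$
The inverse of this matrix is block triangular. Its diagonal blocks are constant, with spectral radii below $\gamma_0$, and its other blocks are bounded. Choose block norms in which the diagonal blocks have norm below $\gamma_0$. Rescaling these norms one after another makes the other blocks as small as we wish. We obtain
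$$|\mu_{i+1}|_*\le\gamma_0|\mu_i|_*+c(\varepsilon\theta^i+e).$$
This gives (8) and $\mu_i=O(h_i)$.

*Step 2: The variables $\xi,q,\nu$.* Put $\pi_i=\nu_i-P\xi_i$. By Step 1 and the Riccati equation, the corresponding rows give
$$\begin{aligned}\pi_i&=\chi\bar A^T\pi_{i+1}+O(h_i),\\ q_i&=K\xi_i-\beta\theta\bar R^{-1}B^T\pi_{i+1}+O(h_i),\\ \xi_{i+1}&=\bar A\xi_i-\beta B\bar R^{-1}B^T\pi_{i+1}+O(h_i).\end{aligned}\tag{12}$$
Since $h_i$ is nonincreasing, backward summation gives $\pi_i=O(h_i)$ if $N=\infty$. For finite $N$ it gives $\pi_i=(\chi\bar A^T)^{N+1-i}\pi_{N+1}+O(h_i)$. Summing the last equation forwards then yields
$$0=\xi_{N+1}=-\Gamma_N\pi_{N+1}+O(h_{N+1}),\qquad \Gamma_N=\beta\sum_{l=0}^N\chi^l\bar A^lB\bar R^{-1}B^T(\bar A^T)^l.$$
Controllability gives $\Gamma_N\succeq\Gamma_p\succ0$. So $\pi_i=O(h_i)$ in both cases. By (12), $\xi_i-\bar A^i\xi_0$ and $q_i-K\bar A^i\xi_0$ are $O(h_i)$ as well.

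*Step 3: The states $y$.* Let $v_i=y_i^{(j)}-Y^{(j)}(\bar A^i\xi_0)$. If (9) is known for the primal variables of weight less than $j$, then
$$v_i=\theta^jE_j^{-1}v_{i+1}+O(h_i).\tag{13}$$
The matrix has spectral radius below one. Moreover $v_{N+1}=O(\gamma^N)$ for finite $N$, and $v$ is bounded for $N=\infty$. Hence $v_i=O(h_i)$. Induction on $j$ proves (9), and (10) follows. ∎

**Remark.** For $i=N+1$, (10) bounds the terminal multiplier by $c(\gamma^N+e)$. This estimate takes over the role of Assumption 3 of [DFA+05].

### 3.2 Invertibility of the Iteration Matrices

Let $c_0$ be the space of sequences tending to zero. The next proof is a limit operator argument of the kind used for finite sections [Lin06].

**Lemma 3.2 (Uniform Invertibility).** Let $\varepsilon^*\ge0$ and $w^*\in c_0$, and let $J_\infty(\varepsilon^*,w^*)$ be injective on $c_0$. Then $J_N(\varepsilon,w)^{-1}$ exists and is uniformly bounded for all large finite $N$ and all $(\varepsilon,w)$ in a fixed neighborhood of $(\varepsilon^*,w^*)$.

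**Proof.** Consider first the constant coefficient equations given by the rows of $J_N(0,0)$. They are (11)–(13) with $G=0$ and no error terms.

They have no nonzero bounded solution on $\mathbb Z$. Indeed, $\mu$ obeys a forward stable recursion, and $y,\pi$ obey backward stable ones. So these vanish, and then so do $\xi$ and $q$.

Nor do they have one on $\{i\le0\}$ with last stage $(\lambda_0,0,0)$. Again $\mu=0$ and $y=0$, and now $0=\xi_0=-\Gamma_\infty\pi_0$. Thus $\pi=0$, and the rest vanishes.

If the lemma fails, there are $N_n\to\infty$, $(\varepsilon_n,w^n)\to(\varepsilon^*,w^*)$ and vectors $v^n$ with $\|v^n\|=1$ and $J_{N_n}(\varepsilon_n,w^n)v^n\to0$. Choose $i_n$ with $|v^n_{i_n}|=1$.

Suppose $i_n\to\infty$ along a subsequence. Translate $i_n$ to zero and pass to a stagewise limit. Since $w_i^*\to0$ and $\theta^i\to0$, this produces one of the solutions just excluded.

Otherwise a stagewise limit is a bounded $v\ne0$ with $J_\infty(\varepsilon^*,w^*)v=0$. If $v\notin c_0$, its translates produce an excluded solution on $\mathbb Z$. So $v\in c_0$, which contradicts injectivity. ∎

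If the constraint rows of $F_\infty(\varepsilon,x,w)$ vanish, then $(D_{\theta^i}s_i,\theta^iq_i)$ is a trajectory of $f_\varepsilon$. We call it the trajectory of $w$.

**Lemma 3.3 (Injectivity).** Let $w\in c_0$ have a normal trajectory. Suppose that the method is of Gauss-Newton type, or that $\varepsilon=0$ and $\mu=0$. Then $J_\infty(\varepsilon,w)$ is injective on $c_0$.

**Proof.** In both cases the Hessian blocks are $H_i=H_{\varepsilon\theta^i}(z_i)\succeq0$. Let $(\tilde\lambda,\tilde z)\in c_0$ be in the kernel, so that $\tilde s_0=0$. Multiply the $i$-th stationarity row by $\chi^i\tilde z_i^T$ and sum. The multiplier terms telescope, which leaves $\sum_i\chi^i\tilde z_i^TH_i\tilde z_i=0$. Hence $\tilde q=0$, and then $\tilde s=0$.

The stationarity rows now say that $\tilde\lambda_T$ annihilates all states that the linearization can reach from zero at time $T$. By normality, $\tilde\lambda_T=0$ for arbitrarily large $T$. The backward adjoint recursion gives $\tilde\lambda=0$. ∎

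## 4 Optimal Solutions on Long Horizons

Call a trajectory of $f_\varepsilon$ *decaying* if $\beta^i\langle z_i\rangle^2\to0$. Call it *optimal* if it is decaying and its cost $\sum_i\beta^iL_\varepsilon(z_i)$ is finite and minimal among the decaying trajectories with the same initial state.

**Assumption 3.**

(a) $\beta a_j>1$ for every nonempty block.

(b) There are $N_1$ and $C_V$ such that $V_{N_1}(x)\le C_V\langle x\rangle^2$ near the origin.

(c) For $\varepsilon=0$ and $\varepsilon=1$, every nonzero optimal trajectory of $f_\varepsilon$ is normal.

**Remark.** By scaling, (c) extends to all $\varepsilon\ge0$. It corresponds to the absence of singular minimizers in [RT09]. In the controllable case all of Assumption 3 holds automatically, with (b) following from the implicit function theorem.

Assumptions 1 and 3 imply Assumption 2 with $\mathcal C=\mathbb R^p$. By (a), every $\theta\in(\rho,\beta^{-1/2})$ is admissible. The LQ trajectory from $\xi\neq0$ is optimal for $\varepsilon=0$, and hence normal. If $p<n_x$, this also excludes $A_c\xi=0$.

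### 4.1 Decay of Optimal Trajectories

This subsection uses the original variables.

**Lemma 4.1 (Uniform Decay).** Suppose Assumptions 1 and 3, and let $\alpha>0$. There are $c$ and $t<\beta^{-1/2}$ such that, if $N\ge N_1$ and $V_N(x)\le\alpha$, every solution of $P_N(x)$ satisfies
$$\langle x\rangle^2\le cV_N(x),\qquad \langle z_i\rangle\le c\,t^i\langle x\rangle.\tag{14}$$
For all large $N$, uniformly in such $x$, we also have $V_N(x)\le(1+c(\beta t^2)^N)V_\infty(x)$.

**Proof.** Extend the solution by zeros. Choose $t_0>\beta^{-1/2}$ with $t_0^l<a_j$ for all $j$ and $2\le l\le r$. Put $b_k=\sup_{i\ge k}t_0^{k-i}|z_i|$. Then $b_k\le\sqrt{\alpha/m}$ and $b_{k+1}\le t_0b_k$.

We show by induction on $l\le r$ that each coordinate of $z_k$ of weight $j$ is $O(b_k^{\min(j,l)})$. This is clear for $l=1$. Let $\bar y$ collect the coordinates of weight greater than $l$. By Assumption 1,
$$\bar y_{i+1}=\bar E\bar y_i+\varphi(z_i),$$
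where $\bar E$ is block triangular with diagonal blocks $E_j$, $j>l$. Each Taylor monomial of $\varphi$ has at least two factors and weighted degree at least $l+1$. By the induction hypothesis it is $O(b_i^{l+1})$, as is the Taylor remainder of order $l+1$. Therefore
$$\bar y_k=-\sum_{i\ge k}\bar E^{k-i-1}\varphi(z_i)=O(b_k^{l+1}).$$
This completes the induction and gives $\langle z_k\rangle\le cb_k$.

Let $U_k=\sum_{i\ge k}\beta^iL(z_i)$. Since $\beta t_0^2>1$,
$$\sum_{k\ge l}\beta^k\langle z_k\rangle^2\le c\sum_{i\ge l}\beta^i|z_i|^2\sum_{k=l}^i(\beta t_0^2)^{k-i}\le cU_l.\tag{15}$$
For $l=0$ this proves the first part of (14).

For $k\le N-N_1$, optimality gives $U_k=\beta^kV_{N-k}(s_k)\le c\beta^k\langle s_k\rangle^2$. Here we use (b) near the origin and $V_{N-k}(s_k)\le\alpha$ elsewhere. At most $N_1$ further $U_k$ are nonzero, and $U_k$ is nonincreasing. Thus (15) yields $\sum_{k\ge l}U_k\le cU_l$.

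It follows that $U_k$ is halved within a fixed number of stages. Together with (15) and $U_0\le c\langle x\rangle^2$, this proves the second part of (14).

For the last claim, follow a solution of $P_{N'}(x)$, $N'\ge N$, up to stage $N-N_1$, and then use (b). By (14), $V_N(x)\le(1+c(\beta t^2)^N)V_{N'}(x)$. Let $N'\to\infty$. ∎

### 4.2 Limits of Optimal Solutions

An *extremal* is a triple $(\varepsilon,x,w)$ with $\varepsilon\ge0$, $w\in c_0$ and $F_\infty(\varepsilon,x,w)=0$. Its $k$-th *tail* $(\theta^k\varepsilon,s_k,S^kw)$ is again an extremal.

**Theorem 4.2 (Compactness).** Suppose Assumptions 1 and 3. Fix $\alpha>0$, take $t$ from Lemma 4.1, and let $\max(\rho,t)<\theta<\beta^{-1/2}$. Consider solutions of $P_{N_n}(x_n)$ with $N_n\to\infty$ and $V_{N_n}(x_n)\le\alpha$, represented at the scales $\varepsilon_n=\langle x_n\rangle>0$. In the controllable case, any bounded positive scales $\varepsilon_n\ge\langle x_n\rangle$ are allowed.

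Along a subsequence the multipliers exist and are unique, and the scaled primal-dual solutions converge in norm to an extremal with an optimal and normal trajectory.

**Proof.** The scales are bounded. By (14), the scaled primal stages are $O((t/\theta)^i)$. Along a subsequence, therefore, $\varepsilon_n\to\varepsilon$, and the scaled primal parts converge in $c_0$ to some $z$ with a decaying trajectory.

To prove optimality, let $\tilde z$ be a decaying trajectory of $f_\varepsilon$ with the same initial state. Apply its first $T$ controls to $f_{\varepsilon_n}$, starting from $D_{\varepsilon_n}^{-1}x_n$. For large $T$ and then large $n$, we can finish by the rescaled form of Assumption 3(b). This gives
$$\limsup_n\varepsilon_n^{-2}V_{N_n}(x_n)\le\sum_{i<T}\beta^iL_\varepsilon(\tilde z_i)+C_V\beta^T\langle\tilde s_T\rangle^2.$$
By Fatou's lemma, the left side bounds the cost of the limit trajectory. Letting $T\to\infty$ proves optimality. If $p<n_x$, then $\langle s_0\rangle=1$, and Assumption 3(c) gives normality. In the controllable case normality is automatic.

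As an auxiliary device, apply Lemmas 3.2 and 3.3 with $H\equiv\nabla^2L(0)$ and $\tau=0$. These matrices $J_{N_n}$ depend only on the primal variables, and their inverses are uniformly bounded. In particular the constraint Jacobians have full row rank, so unique multipliers $\lambda^n$ exist.

Since $F_N$ is affine in $\lambda$, the vector $-J_{N_n}(\lambda^n,0)$ equals $F_{N_n}$ evaluated with zero multipliers. Hence the scaled $\lambda^n$ are bounded. Now (10) gives $|w_i^n|\le c\gamma^i$, so a further subsequence converges in $c_0$. Its limit solves (4). ∎

## 5 Contractivity of the Scaled Real-Time Iterations

This section applies to every choice of $H$ and $\tau$ from Section 2.1.

**Definition 5.1.** A scaled state with $\varepsilon>0$, horizon $N$ and residual $e_0$ is *$C$-stable* if all real-time iterates starting from it are well defined, and the $k$-th iterate has a representation $(\varepsilon_k,x^k,w^k)$ whose residual $e_k$ and Newton type step $\Delta w^k$ satisfy
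$$\varepsilon_k\le\theta^k\varepsilon,\qquad \|w^k\|+\|\Delta w^k\|\le C,\qquad e_k+\|\Delta w^k\|\le C(e_0+\gamma^N).\tag{16}$$

Let $\Sigma=\{\xi\in\mathcal C:|\xi|_\circ=1\}$ if $p<n_x$, and $\Sigma=\{\xi:|\xi|_\circ\le1\}$ if $p=n_x$.

**Theorem 5.1 (Stability near the LQ Trajectories).** Suppose Assumptions 1 and 2. There are $d_1>0$, $N_2$ and $C$ such that every scaled state $(\varepsilon,(\xi,y),w)$ of horizon $N\ge N_2$ with
$$\xi\in\Sigma,\qquad 0<\varepsilon\le d_1,\qquad |y-Y(\xi)|\le d_1,\qquad \|w-W(\xi)\|\le d_1$$
is $C$-stable.

**Proof.** Use Lemma 3.1 with $C_0=2+\max_{|\xi|_\circ\le2}\|W(\xi)\|$. For $0<\eta\le\delta\le1$ define
$$\Xi=\{(\varepsilon,(\xi,y),w):\ 0<\varepsilon\le\eta,\ \ \xi\in\Sigma,\ \ \|w\|\le C_0-1,\ \ |\mu_0|_*\le\delta,\ \ e\le\eta\}.$$
We show that $\Phi$, followed by a suitable change of scale, maps $\Xi$ into itself. We choose first $\delta$ small, then $\eta$ small, and then $N$ large, in particular with $\gamma^N\le\eta$. The constants below depend on none of these choices.

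*Step 1: The Newton type step.* On $\Xi$, (9) and $|\xi-\xi_0|\le e$ give $\|w-W(\xi)\|\le c\delta$. By Lemmas 3.2 and 3.3 and compactness of $\Sigma$, the inverse $J_N^{-1}$ exists and is uniformly bounded. Hence
$$\|w'-w\|\le ce,\qquad \|w'-W(\xi)\|\le c\delta,\qquad \|w'\|\le C_0.$$
The matrices $J_N$ and $\partial_wF_N$ coincide when $\varepsilon=0$ and $\mu=0$. By uniform continuity, the residual $e'$ of $(\varepsilon,x,w')$ satisfies $e'\le\omega(\delta)e$, where $\omega(\delta)\to0$ as $\delta\to0$.

*Step 2: The new scale.* After applying $\Phi$, the first part of the state is $\xi^+=\bar A\xi+O(\delta)$.

If $p=n_x$, then $\xi^+\in\Sigma$, and we take $\sigma=1$. Otherwise take $\sigma=|\xi^+|_\circ$. By Assumption 2(b) and compactness, for small $\delta$,
$$0<\tfrac12\min_{\zeta\in\Sigma}|\bar A\zeta|_\circ\le\sigma\le1,\qquad \xi^+/\sigma\in\Sigma.$$
In both cases $|\bar A\xi/\sigma|_\circ\le2$. After applying $Z_\sigma$, the shifted guess is within $c\delta$ of $W(\bar A\xi/\sigma)$, so its norm is at most $C_0-1$. The new scale is $\sigma\theta\varepsilon\le\theta\varepsilon$.

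*Step 3: The new residual.* By (10), $|\lambda'_{N+1}|\le c(\gamma^N+e')$. Since $\sigma$ is bounded below, (6) gives
$$e^+\le c\,\omega(\delta)e+c\gamma^N\le\tfrac12e+c\gamma^N.\tag{17}$$
For large $N$ this is at most $\eta$.

*Step 4: The new multiplier.* Apply (8) to $w'$. As $Z_\sigma$ does not increase $|\mu|_*$,
$$|\mu_0^+|_*\le|\mu_1'|_*\le\gamma\delta+c\eta\le\delta$$
for small $\eta$.

This proves invariance. Step 1 and (17) now give (16). For small $d_1$, the states in the theorem belong to $\Xi$, because $W(\xi)$ solves (4) at $\varepsilon=0$ and the rows are uniformly Lipschitz. ∎

## 6 Nominal Stability and Closed-Loop Cost

The proof has two phases. For a bounded number of steps the iterates follow an extremal, and no contraction is needed. The extremal then brings them into the region covered by Theorem 5.1.

### 6.1 Phase 1: Following an Extremal

**Lemma 6.1 (Tails of Extremals).** Let $p<n_x$, and consider an extremal whose trajectory is not eventually zero. Then $\sigma_k=|\xi_k|_\circ$ lies in $(0,1]$ for large $k$. After applying $Z_{\sigma_k}$, the distance of the $k$-th tail from $W(\xi_k/\sigma_k)$ tends to zero.

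**Proof.** The numbers $t_k=\sup_{i\ge k}\max\{\langle z_i\rangle,|\nu_i|\}$ are positive and tend to zero. Apply $Z_{t_k}$ to the $k$-th tail, and call the resulting sequence $v^k$.

For $v^k$, the supremum of $\max\{\langle z_i\rangle,|\nu_i|\}$ equals one. Its $\mu$-part tends to zero uniformly, because a change of scale does not enlarge it. Its scale $t_k\theta^k\varepsilon$ also tends to zero. So (9), with $N=\infty$ and $e=0$, gives
$$\|v^k-W(\xi_k/t_k)\|\to0.$$
Since $W(0)=0$, the normalization keeps $\sigma_k/t_k$ away from zero. This ratio is also bounded above, and rescaling by it proves the claim. ∎

**Definition 6.1.** An extremal is *regular* if $J_\infty$ is injective on $c_0$ at each of its tails and, when $p<n_x$, $\xi_k\in\operatorname{int}\mathcal C\setminus\{0\}$ for infinitely many $k$.

**Theorem 6.2 (Stability near a Regular Extremal).** Suppose Assumptions 1 and 2. For each regular extremal there are a neighborhood and constants $N_3,C$ such that all scaled states in this neighborhood with $\varepsilon>0$ and horizon $N\ge N_3$ are $C$-stable.

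**Proof.** Choose $k_0$ so that the $k_0$-th tail satisfies the upper bounds of Theorem 5.1 with $d_1/2$. If $p=n_x$, this holds for large $k_0$, with $|\xi_{k_0}|_\circ<1$, because the tails tend to zero. If $p<n_x$, it holds after a change of scale by Lemma 6.1, and we can arrange $\xi_{k_0}\in\operatorname{int}\mathcal C\setminus\{0\}$.

Near each of the first $k_0$ tails, and for large $N$, Lemma 3.2 gives $\|\Delta w\|\le ce$. Then (6) and (10) give $e^+\le c(e+\gamma^N)$.

As a scaled state approaches a tail, its residual tends to zero. Its image under $\Phi$ therefore approaches the next tail. By induction, for a small neighborhood and large $N$, the first $k_0$ steps are well defined, satisfy (16), and end as close to the $k_0$-th tail as we wish.

If $p<n_x$, normalize $|\xi|_\circ$ to one by a change of scale, whose factor is bounded below. Theorem 5.1 then gives (16) for all later steps. ∎

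### 6.2 Phase 2: Convergence of the State and Summation of the Cost

We return to the original variables.

**Lemma 6.3.** Let the representation of $(x^0,w^0)$ at scale $\varepsilon$ be $C$-stable, with residual $e_0$. Then
$$\langle(x^k,u^k)\rangle\le c\theta^k\varepsilon,\qquad \langle z_i^k\rangle\le c\theta^{k+i}\varepsilon,$$
$$\Big|\sum_{k\ge0}\beta^kL(x^k,u^k)-\mathcal L_{x^0}(w^0)\Big|\le c\,\varepsilon^2(e_0+\gamma^N)^2.$$
The constant $c$ is uniform for bounded $C$ and $\varepsilon$.

**Proof.** The first two bounds follow from (16), since $(x^k,u^k)$ is the first primal stage of $w^k+\Delta w^k$.

Put $\mathcal L_k=\mathcal L_{x^k}(w^k)$ and $\mathcal L_k'=\mathcal L_{x^k}(w^k+\Delta w^k)$. Identity (7) says that $\mathcal L_k'=L(x^k,u^k)+\beta\mathcal L_{k+1}$. Moreover $\beta^k\mathcal L_k=O(\chi^k\varepsilon^2)$. Hence
$$\sum_{k\ge0}\beta^kL(x^k,u^k)=\mathcal L_0+\sum_{k\ge0}\beta^k(\mathcal L_k'-\mathcal L_k).$$
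By (5) and (16), the $k$-th term of the last sum is $O(\chi^k\varepsilon^2(e_0+\gamma^N)^2)$. ∎

**Theorem 6.4 (Nominal Stability and Near-Optimality).** Suppose Assumptions 1 and 3, and let the method be of Gauss-Newton type. For every $\alpha>0$ there are $\theta<\beta^{-1/2}$, $\gamma_1<1$, $d>0$, $N_0$ and $C$ such that the following holds for all $N\ge N_0$.

Let $\bar x\ne0$ with $V_N(\bar x)\le\alpha$, and put $\varepsilon=\langle\bar x\rangle$. Every global solution of $P_N(\bar x)$ has unique multipliers. Let $w^*$ be any such primal-dual solution, and assume
$$\Delta:=|D_\varepsilon^{-1}(x^0-\bar x)|+\|w^0-w^*\|_\varepsilon\le d.$$
Then all real-time iterates (3) are well defined, and for all $k,i\ge0$
$$\langle(x^k,u^k)\rangle\le C\theta^k\varepsilon,\qquad \langle z_i^k\rangle\le C\theta^{k+i}\varepsilon.\tag{18}$$
If $x^0=\bar x$, then in addition
$$\sum_{k\ge0}\beta^kL(x^k,u^k)\le\big(1+C(\Delta^2+\gamma_1^N)\big)V_\infty(x^0).\tag{19}$$

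**Proof.** Take $\theta$ as in Theorem 4.2. We claim that, for suitable $N_0,d,C$, the multipliers exist uniquely and the initial state, represented at scale $\varepsilon$, is $C$-stable.

Otherwise there is a counterexample for each choice $N_0=C=n$, $d=1/n$. By Theorem 4.2, along a subsequence the multipliers exist uniquely and the scaled solutions converge to an extremal with a normal trajectory. The scaled initial states have the same limit.

All tails of this extremal are normal, so Lemma 3.3 gives injectivity at each of them. If $p<n_x$, Lemma 6.1 gives $\xi_k\ne0$ for large $k$, and $\mathcal C=\mathbb R^p$. The extremal is thus regular. This contradicts Theorem 6.2 and proves the claim.

Lemma 6.3 now gives (18). Since $w^*$ has zero residual, $e_0\le c\Delta$. For $x^0=\bar x$, (5) yields
$$|\mathcal L_{x^0}(w^0)-V_N(x^0)|\le c\varepsilon^2\Delta^2.$$
Lemma 4.1 gives $\varepsilon^2\le cV_\infty(x^0)$ and compares $V_N$ with $V_\infty$. Together with Lemma 6.3, this proves (19) with $\gamma_1=\max(\gamma^2,\beta t^2)$. ∎

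**Remark.** The type of Hessian entered only through injectivity. The theorem therefore also holds for Newton's method, provided its $J_\infty$ is injective on $c_0$ at every extremal with an optimal and normal trajectory.

**Corollary 6.5 (Controllable Case).** Let the linearization of (1) be controllable, let $\beta\ge1$, and let the method be of Gauss-Newton type. For every $\alpha>0$ there are $\theta<\beta^{-1/2}$, $d>0$, $N_0$ and $C$ with the following property. If $N\ge N_0$, $V_N(x^0)\le\alpha$, and $\|w^0-w^*\|_1\le d$ for a global primal-dual solution $w^*$ of $P_N(x^0)$, then the iterates are well defined and
$$|x^k|+\|w^k\|_1\le C\theta^k\big(|x^0|+\|w^0-w^*\|_1\big).$$
Here $\|w\|_1=\sup_i\theta^{-i}|w_i|$.

**Proof.** Assumptions 1 and 3 hold, and $\|\cdot\|_\varepsilon=\|\cdot\|_1/\varepsilon$. Theorem 4.2 allows any bounded positive scale $\varepsilon\ge|\bar x|$, also for $\bar x=0$. So the claim in the preceding proof holds for $\bar x=x^0$ and $\varepsilon=\max\{|x^0|,\|w^0-w^*\|_1/d\}$. Now use (16). If this maximum is zero, take $\varepsilon=1$ to see that the iterates are defined. They remain zero. ∎

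### 6.3 Systems with Uncontrollable Linearization

Consider a driftless system $\dot x=X_u(x)=\sum_au_aX_a(x)$ with $n_u<n_x$, where all $X_u$ are smooth and complete. Let $f(\cdot,u)$ be the time-one map of $X_u$. Any sampling period can be absorbed into the vector fields.

The system is *strongly bracket generating* at $0$ [Str86] if the $X_a(0)$ are independent and, for every $u\ne0$, the vectors $X_v(0)$ and $[X_u,X_v](0)$, $v\in\mathbb R^{n_u}$, span $\mathbb R^{n_x}$.

**Corollary 6.6 (Nonholonomic Systems).** For such a system, let $L(x,u)=x^TQ_xx+u^TR_uu$ with $Q_x,R_u\succ0$, and let $\beta>1$. Then Assumptions 1 and 3 hold, so Theorem 6.4 applies.

The proof is given in the appendix. An example is the unicycle
$$\dot x_1=u_1\cos x_2,\qquad \dot x_2=u_2,\qquad \dot x_3=u_1\sin x_2.$$
Turning, driving and turning again shows that $V_2$ is bounded on bounded sets. Thus one horizon serves all nonzero states of any given bounded set.

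The next two examples have $\beta=1$, as in [DFA+05], and $L=|x|^2+|u|^2$.

**Example 1 (An Unstable Uncontrollable Mode).** Let $\xi,u\in\mathbb R^2$ and
$$\xi^+=\xi+u,\qquad y^+=2y+\det(\xi,u).$$
Here $y$ has weight two, $f_\varepsilon=f$ and $a_2=2$. Assumption 3(b) follows by steering to $\xi_1=\xi_4=0$ and choosing $\xi_2,\xi_3=O(|y_0|^{1/2})$ with $\det(\xi_2,\xi_3)=-8y_0$.

For (c), note that $y_{i+2}=4y_i+\det(2\xi_i-\xi_{i+2},\xi_{i+1})$. A trajectory that is not normal must therefore satisfy $\xi_{i+2}=2\xi_i$ for large $i$. If it is decaying and nonzero, it has a last nonzero $\xi_k$. Replacing $\xi_{k+1}=0$ by $h\xi_k$, with small $h>0$, leaves $y$ unchanged and lowers the cost. So Theorem 6.4 applies.

**Example 2 (The System of [MHER95]).** Let $\xi^+=\xi+u$ and $y^+=y+u^3$. Here $y$ has weight three, and
$$A_c=\rho=\frac{3-\sqrt5}{2}<1=a_3,\qquad Y(\xi)=\frac{(1-\rho)^3}{1-\rho^3}\,\xi^3.$$
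Along a nonzero LQ trajectory, consecutive input vectors $(1,3q_i^2)^T$ are independent. So Assumption 2 holds with $\mathcal C=\mathbb R$, although Assumption 3(a) fails.

Theorem 5.1 gives a local result, for both Newton and Gauss-Newton steps. For large $N$, start the scheme from the truncated LQ trajectory and its multipliers. The state then converges exponentially from every point of a cusp $0<|\xi|\le d$, $|y-Y(\xi)|\le d|\xi|^3$.

### 6.4 Discussion

In the controllable case, Corollary 6.5 needs none of Assumptions 1–5 of [DFA+05]. Optimal solutions may be nonunique or violate second order sufficiency, and the off-line Gauss-Newton iteration need not converge to them. The whole level set is covered without a back-off. Theorem 6.4 reaches systems for which those assumptions fail on every horizon, and it adds the cost bound (19).

The results do not contain the earlier theorem literally. That theorem allows $C^2$ data, more general matrices $J$, costs that are not coercive in $u$, and any horizon for which its assumptions hold. Our constants come from compactness arguments and are not explicit.

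For $p<n_x$, the accuracy required of the initial guess depends on the size of the state. Some such dependence is unavoidable, because $J(0)$ is singular. In this case we claim convergence of the states, controls and primal predictions, but not of the multipliers. For driftless systems our proof needs $\beta>1$, since otherwise the multipliers of weight two do not contract in (8). We leave $\beta=1$ open for these systems.

## 7 Summary and Conclusions

Under Assumptions 1 and 3, the Gauss-Newton real-time iteration with shift is exponentially stabilizing and nearly optimal on any prescribed level set, given a long horizon and a sufficiently accurate initial guess. The linearization at the steady state need not be stabilizable. The proof measures every stage on its own scale. On these scales the iteration matrices stay uniformly invertible, and the terminal multiplier is bounded by the residual and an exponentially small term.

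## Appendix: Proof of Corollary 6.6

Choose linear coordinates with $X_u(0)=(u,0)$, and give weight two to $y$. Since $f(x,u)=x+(u,0)+O(|z|^2)$, Assumption 1 holds with $A$, $B$ and $E$ equal to identity matrices. Assumption 3(a) is the condition $\beta>1$.

The map $f_\varepsilon(\cdot,u)$ is the time-one map of the field $D_\varepsilon^{-1}X_{\varepsilon u}(D_\varepsilon\,\cdot)$. At the origin, the limit fields for $\varepsilon=0$ have the same values, and their brackets have the same $y$-components, as the original fields. So they are strongly bracket generating too. The following estimate holds for both $\varepsilon=0$ and $\varepsilon=1$.

*Two-step controllability.* Suppose that a trajectory is near zero on $[i,i+2]$ and that its linearization is not controllable there. We claim
$$|q_i+q_{i+1}|\le c\big(|q_i|^2+|q_{i+1}|^2\big).\tag{20}$$
Transport the effects of a variation $v$ of $q_i$, and of $q_{i+1}$, to the middle point $s=s_{i+1}$. By variation of constants they are
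$$\int_0^1\big((e^{hX_{q_i}})_*X_v\big)(s)\,dh=X_v(s)-\tfrac12[X_{q_i},X_v](s)+O(|q_i|^2|v|),$$
$$\int_0^1\big((e^{-hX_{q_{i+1}}})_*X_v\big)(s)\,dh=X_v(s)+\tfrac12[X_{q_{i+1}},X_v](s)+O(|q_{i+1}|^2|v|).$$
Some unit covector $\lambda$ annihilates both for all $v$. With $\bar q=q_i+q_{i+1}$ and $|v|=1$, it follows that
$$\lambda^TX_v(s)=O(|q_i|),\qquad \lambda^T[X_{\bar q},X_v](s)=O(|q_i|^2+|q_{i+1}|^2).$$
For $s$ near zero, strong bracket generation and compactness give
$$|\bar q|\le c\max_{|v|=1}\big(|\bar q|\,|\lambda^TX_v(s)|+|\lambda^T[X_{\bar q},X_v](s)|\big).$$
This proves (20).

*Assumption 3(b).* We use a nonsingular loop, as in [Son95]. For small $u\ne0$, the controls $(u,u,-u,-u)$ lead $f_0$ from $0$ back to $0$. By (20), the linearization is controllable over the first two steps. Since the later steps are diffeomorphisms in the state, the end-point map is a submersion at this loop.

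By the implicit function theorem there is a $\delta_0>0$ such that, for $0\le\varepsilon\le\delta_0$, uniformly bounded controls steer every $x$ with $\langle x\rangle\le\delta_0$ to zero in four steps of $f_\varepsilon$. For a small original state $x\ne0$, take $\varepsilon=\langle x\rangle/\delta_0$. Scaling back gives $V_3(x)\le c\langle x\rangle^2$.

*Assumption 3(c).* Suppose a nonzero optimal trajectory is not normal. Then (20) holds for all large $i$. Since $q_i\to0$ and $\beta>1$, this implies $|q_{i+1}|\ge\beta^{-1/2}|q_i|$ for large $i$. But $\beta^{i/2}|q_i|\to0$. So the controls, and with them the states, are eventually zero.

Let $q_k$ be the last nonzero control. Replace $(q_k,0)$ by $((1-h)q_k,hq_k)$. The trajectory still arrives at the origin, and its cost changes by
$$-2h\beta^kq_k^TR_uq_k+O(h^2).$$
This is negative for small $h>0$, which contradicts optimality. ∎
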